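# How Many Points per Curve Does a Functional Cramér–von Mises Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two samples, each of about $m$ curves, can be compared through their distribution functionals $F(z)=P(X\le z)$. We ask how many noisy observations per curve, $\nu$, are needed to do this as well as with complete curves. We consider curves with $s\ge2$ bounded derivatives and a smoothly distributed polynomial trend, observed on regular grids or at random times whose densities are bounded away from zero and infinity. Uniformly over this class, the critical value of $\nu$ is $m^{(2s+1)/\{(s-1)(s+2)\}}$. If $\nu$ is larger by a power of $m$, and the errors have all moments finite, a bias-corrected statistic is first-order equivalent to the complete-data statistic. If $\nu$ is smaller by a power of $m$, the errors are normal and the weight measure charges $C^s$, there are hypotheses that the complete-data test separates but no test based on the observations can. For four derivatives the critical value is $m^{1/2}$. We also show that, when error variances differ, local-linear smoothing with a common bandwidth of conventional size can give a test whose level tends to one if $\nu=o(m^{5/4})$.

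*Key words and phrases:* Bias correction, bootstrap, Cramér–von Mises test, distribution functional, divided difference, minimax lower bound, smoothing.

## 1. Introduction

A test that compares two populations of curves has to work from finitely many noisy values of each curve. Hall and Van Keilegom (2007), henceforth HVK, studied this problem for a Cramér–von Mises statistic built from $F(z)=P\{X(t)\le z(t)\text{ for all }t\}$. They proposed smoothing all curves with one bandwidth. For curves with four derivatives, and assuming a certain expansion of $F$, they concluded that smoothing has no first-order effect if the subsample size $\nu$ is a little larger than $m^{5/8}$, where $m$ is the sample size. They described this as almost a square-root rule, and gave no lower bound.

We find the exact exponent, over all methods, for the class of curves described in the abstract. For an integer $s\ge2$, put
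$$A=2+3+\cdots+s=\frac{(s-1)(s+2)}2,\qquad \gamma=\frac{2A}{2s+1}.\tag{1.1}$$
The critical subsample size is $m^{1/\gamma}$, up to arbitrarily small powers of $m$.

| $s$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $1/\gamma$ | 5/4 | 7/10 | **1/2** | 11/28 | 13/40 |

Thus, at the smoothness assumed by HVK, the square-root rule can be attained, and with normal errors and a smooth weight measure it cannot be improved uniformly. Conventional local-linear smoothing does not attain it. In simple Gaussian models the expansion assumed by HVK fails, and that method needs $\nu$ of order at least $m^{5/4}$.

The exponent has an informal explanation. A single curve is resolved down to the scale $h=\nu^{-1/(2s+1)}$. Finer features cannot be seen individually, although averaging over curves reveals their low-order moments. Those moments suffice unless the maximum of $X-z$ is near zero and so flat that many adjacent features compete for it. This requires the $r$th derivative of $X-z$ to be $O(h^{s-r})$ for every $r<s$, which has probability about $h^{1+2+\cdots+s}$ at each of $h^{-1}$ locations. The unavoidable bias is therefore about $h^A=\nu^{-\gamma/2}$. Most of the work lies in showing that every larger source of bias can be removed without adding to the first-order variance.

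Much is known about subsample sizes for means and principal components; see Hall, Müller and Wang (2006), Zhang and Chen (2007) and Cai and Yuan (2011). For tests about whole distributions, Wynne and Duncan (2022) study the effect of reconstructing curves before a kernel test. Bugni and Horowitz (2021) give exact permutation tests based on $F$, for complete curves or a common grid. Zhu and Wang (2023) test equality of one-dimensional marginals from sparse data, and point out how hard it is to track the effect of presmoothing on a full test. Jochmans and Weidner (2019) correct the empirical distribution of a noisy scalar, and Liang (2026) expands Brownian first-passage distributions in the boundary. We know of no earlier lower bound on subsample size for the present problem, and no method reaching the exponent (1.1).

Several devices are borrowed. Lower bounds from priors with matching moments are due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Our priors are the parity distributions used by Naor and Shamir (1995). Expanding about a pilot estimator, and estimating the terms from independent data at different resolutions, follows Nemirovski (2000) and Robins, Li, Tchetgen and van der Vaart (2008). Differentiating a polytope's volume through its faces is classical (Lasserre (1983)), and the interlacing argument in Lemma 2 is familiar from triangulations of cyclic polytopes (Oppermann and Thomas (2012)).

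## 2. Statement of Problem and Methodology

### 2.1. The data and the problem

The data are
$$U_{ij}=X_i(S_{ij})+\delta_{ij}\quad(i\le m,\ j\le m_i),\qquad V_{ij}=Y_i(T_{ij})+\delta'_{ij}\quad(i\le n,\ j\le n_i).$$
The $X_i$ and $Y_i$ are copies of random functions $X$ and $Y$ on $\mathcal I=[0,1]$. All curves, times and errors are independent. The null hypothesis $H_0$ is that $X$ and $Y$ have the same law.

Let $\mu$ be a probability measure on $C(\mathcal I)$, and let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$. With complete curves we would use
$$\bar T=\|\bar F_X-\bar F_Y\|_\mu^2,\qquad \bar F_X(z)=\frac1m\sum_{i=1}^mI(X_i\le z),$$
with $\bar F_Y$ defined likewise. The *ideal test* rejects $H_0$ when $\bar T$ exceeds the upper $\alpha$ quantile of $\bar T^*$, its version computed from two resamples of the pooled curves.

Write $p_\theta(t)=\sum_{i=0}^{s-1}\theta_it^i$. For $x$ with a Lipschitz $(s-1)$st derivative, put $\|x\|_{(s)}=\max_{r\le s}\|x^{(r)}\|_\infty$. Given constants $B=(B_1,B_2,\ldots)$, let $\mathcal P(B)$ be the class of laws of processes $X=p_\xi+R$ such that $\xi\in\mathbb R^s$ has a smooth conditional density $f(\cdot\mid R)$ and
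$$E\|X\|_{(s)}^k\le B_k,\qquad E\int|\partial^\alpha f(\theta\mid R)|\,d\theta\le B_k\qquad(|\alpha|=k\ge1).\tag{2.1}$$
For example, $R$ may be any process for which $\|R\|_{(s)}$ has all moments finite, and $p_\xi$ an independent, nondegenerate Gaussian trend.

We now construct a substitute for $I(X_i\le z)$ from the data on the $i$th curve alone, and drop the index $i$. The construction uses $s$ and a small $\varepsilon\in(0,1)$, but not the error or design distributions. Its purpose is to establish the threshold, and we do not claim that it is computationally convenient.

### 2.2. Pre-processing

Put $K=\lfloor\nu^{(1-\varepsilon)/(2s+1)}\rfloor$ and $N=K^{2s+1}$. Divide $\mathcal I$ into $N$ equal blocks, and each block into $2sA$ equal cells. If $K<2$, or some cell contains no observation time, take the substitute to be zero.

Otherwise, for $0\le v<A$, define $W^{(v)}$ on each block as the polynomial of degree less than $s$ through the first observations in cells $2(vs+1),\ldots,2(vs+s)$. These $A$ rough copies of $X$ use disjoint data.

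Let $K_l=2^lK$ for $0\le l\le\ell$, where $\ell$ is the largest integer with $K_\ell\le K^s$. Take a smooth $\chi$, supported in $[-1,1]$, whose integer translates sum to one. Define
$$\mathcal S_lx(t)=\sum_{i=0}^{K_l}\chi(K_lt-i)\,\Pi_{li}x(t),$$
where $\Pi_{li}x$ is the least-squares polynomial approximation to $x$, of degree less than $s$, on $\mathcal I\cap[(i-1)/K_l,(i+1)/K_l]$. The pilot estimator is $\tilde X=\mathcal S_0W^{(0)}$. Put
$$y_0=\mathcal S_0X-\tilde X,\qquad y_l=(\mathcal S_l-\mathcal S_{l-1})X\quad(1\le l\le\ell).\tag{2.2}$$
Then $\tilde X+\sum_ly_l=\mathcal S_\ell X$. For $v\ge1$, define $\hat y_l^{(v)}$ by replacing $X$ with $W^{(v)}$ in (2.2), leaving $\tilde X$ unchanged.

### 2.3. Contact functionals

Let $\mathcal G=\{iK^{-A}:0\le i<K^A\}$, and for $t\in\mathcal G$ let $z_{\mathcal G}(t)$ be the minimum of $z$ on $[t,t+K^{-A}]$. Let $L$ be a smooth function, supported in $[-1,1]^s$, with integral one and vanishing moments of orders $1,\ldots,\lceil A/\varepsilon\rceil$. Put $b=K^{-\varepsilon}$ and $L_b(\theta)=b^{-s}L(\theta/b)$, and define a smoothed indicator by
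$$\psi(x)=\int I(x+p_\theta\le0\text{ on }\mathcal G)\,L_b(\theta)\,d\theta.$$

For $0\le j\le s$, a tuple $\mathbf t=(t_1,\ldots,t_j)$ of distinct points of $\mathcal G$, and a smooth $\varphi$ supported in $[-1,1]^s$, let
$$\Psi_{\mathbf t}(x,\varphi)=\int I(x+p_\theta\le0\text{ on }\mathcal G)\,\varphi(\theta)\,d\theta_j\cdots d\theta_{s-1}.$$
Here $\theta_0,\ldots,\theta_{j-1}$ are determined by requiring $x+p_\theta$ to vanish at $t_1,\ldots,t_j$. When $j=s$ there is no integration. For a function $H$ on $\mathcal I^j$, put
$$\Lambda_j(x,\varphi,H)=\sum_{\mathbf t}\operatorname{sgn}\Big\{\prod_{a<a'}(t_{a'}-t_a)\Big\}\,H(\mathbf t)\,\Psi_{\mathbf t}(x,\varphi),$$
summing over all such ordered tuples. In particular, $\psi(x)=\Lambda_0(x,L_b,1)$.

### 2.4. The corrected indicator

Write $y[t_1,\ldots,t_j]$ for a divided difference. Let $c_i(y;\mathbf t)$ be the coefficient of $t^i$ in the polynomial of degree less than $j$ that interpolates $y$ at $\mathbf t$.

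Correction terms are indexed by *words*. A word $w$ is a sequence of $|w|$ steps with levels $\ell\ge l_1\ge l_2\ge\cdots\ge0$, and it determines a triple $(j_w,\varphi_w,H_w)$. The empty word gives $(0,L_b,1)$. A step of level $l$, applied to $(j,\varphi,H)$ with $j<s$, is of one of two kinds.

* A *contact* multiplies $H$ by $y_l[t_1,\ldots,t_{j+1}]$ and increases $j$ by one.
* A *shift* of type $i\in\{0,\ldots,j-1\}$ multiplies $H$ by $c_i(y_l;\mathbf t)$ and replaces $\varphi$ by $\partial_i\varphi=\partial\varphi/\partial\theta_i$.

The first step is necessarily a contact. If $j_i$ is the value of $j$ after step $i$, the *weight* of $w$ is
$$\omega_w=M_w\prod_{i=1}^{|w|}K_{l_i}^{-(s+1-j_i)},\qquad M_w=\begin{cases}1&\text{if }j_w\le1,\\ 2^{l_1j_w}K&\text{if }j_w\ge2.\end{cases}\tag{2.3}$$
A word is *retained* if it and all its initial segments have weight greater than $K^{-A}$.

For a nonempty word, $M_wK_{l_1}^{-s}\le K^{1-s}$. Hence $\omega_w\le K^{-|w|}$ always, and $\omega_w\le K^{1-(1+\cdots+s)}=K^{-A}$ if $j_w=s$. Retained words therefore have $|w|<A$ and $j_w<s$.

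Form $\hat H_w$ from $H_w$ by using $\hat y_{l_i}^{(i)}$ in the $i$th factor. Put $a_w=(-1)^{|w|}/\prod_lk_l!$, where $k_l$ is the number of steps of level $l$. Our substitute for $I(X\le z)$ is
$$\check I(z)=\sum_{w\text{ retained}}a_w\,\Lambda_{j_w}(\tilde X-z_{\mathcal G},\varphi_w,\hat H_w).\tag{2.4}$$
When $s=4$, the corrections consist of one, two or three contacts, or a contact followed by a shift.

### 2.5. Test statistic and bootstrap calibration

Let $\check F_X$ and $\check F_Y$ be the averages of (2.4) over the two samples, and put $\check T=\|\check F_X-\check F_Y\|_\mu^2$. The bootstrap version $\check T^*$ is computed from resamples of sizes $m$ and $n$, drawn with replacement from the $m+n$ pooled functions $\check I$.

## 3. Theoretical Properties

### 3.1. Overview

Sections 3.2 and 3.3 give matching bounds for the cost of discrete observation. Section 3.4 deduces the threshold for testing, and Section 3.5 treats local-linear smoothing. Assumptions A.1–A.3 are listed in Section 4, and proofs are in Section 5.

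### 3.2. Main approximation property

**Theorem 1.** *Assume A.1, under which all subsample sizes are at least $\nu$. For each $\eta>0$ and all sufficiently small $\varepsilon$, there are $c,C>0$ such that*
$$E\{\check F_X(z)-\bar F_X(z)\}^2\le C\big(m^{-1}\nu^{-c}+\nu^{\eta-\gamma}\big)$$
*for all $m,\nu\ge1$, all laws in $\mathcal P(B)$ and all continuous $z$.*

Taking $z$ constant gives an estimator of the distribution of $\max_tX(t)$.

### 3.3. A lower bound for all methods

**Theorem 2.** *Assume A.2, under which all subsample sizes are at most $\nu$, the errors are normal and $\mu(C^s)>0$. There is a sequence $B^0$, depending only on $s$ and $\mu$, with the following property. For any $\eta,d>0$ and all sufficiently large $\nu$, there are laws $P_\nu^+,P_\nu^-\in\mathcal P(B^0)$ whose distribution functionals satisfy*
$$\|F^+-F^-\|_\mu^2\ge\nu^{-\gamma-\eta},$$
*and for which the laws of the data from any $m\le\nu^d$ curves are within $1/\nu$ in total variation.*

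Consequently, if both sets of assumptions hold, $B\ge B^0$ and $\nu^\gamma\le m\le\nu^d$, the minimax risk for estimating $F$ in squared $L_2(\mu)$ norm is $\nu^{-\gamma+o(1)}$.

### 3.4. The critical subsample size

**Theorem 3.** *Let $m\asymp n\to\infty$ and $0<\eta<1/\gamma$.*

*(a) Assume A.1 with $\nu\ge m^{1/\gamma+\eta}$, and take $\varepsilon$ sufficiently small. Then, uniformly in $\mu$ and in laws of $X$ and $Y$ belonging to $\mathcal P(B)$,*
$$E\big(\check T^{1/2}-\bar T^{1/2}\big)^2+E\big(\check T^{*1/2}-\bar T^{*1/2}\big)^2=o(m^{-1}),$$
*where the two bootstrap statistics use the same resampled indices. For any $c_m\to\infty$, the test that rejects when $m\check T>c_m/4$ separates $H_0$ from $m\|F_X-F_Y\|_\mu^2\ge c_m$, with both error probabilities tending to zero uniformly over the class.*

*(b) Assume A.2 with $\nu=m^{1/\gamma-\eta}$. There are sequences of null and alternative hypotheses in $\mathcal P(B^0)$, the latter satisfying $m\|F_X-F_Y\|_\mu^2\ge m^c$ for some $c>0$ and all large $m$, along which the ideal test has power tending to one. For every test based on the discrete data, the difference between its rejection probabilities under the two sequences tends to zero.*

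By (a), $m\check T$ and $m\check T^*$ inherit any limiting distributions that $m\bar T$ and $m\bar T^*$ have, under $H_0$ or under local alternatives. Part (b) is a minimax statement: its laws vary with $m$, and it makes no claim about a fixed law perturbed in a fixed direction. We have not determined what happens within a factor $m^{o(1)}$ of the threshold.

### 3.5. Local-linear smoothing with a common bandwidth

The test of HVK applies the ideal test to local-linear estimators $\hat X_i$ and $\hat Y_i$. Under $H_0$ its bias is governed by $D(z)=P(\hat Y_i\le z)-P(\hat X_i\le z)$.

**Theorem 4.** *Assume A.3, under which $H_0$ holds, the design is regular, the errors are normal with unequal variances, and the common bandwidth is $h\asymp\nu^{-1/5}$. Then $\|D\|_\mu\ge c\nu^{-2/5}$ for some $c>0$ and all large $\nu$. If also $m\asymp n$, $\nu\to\infty$ and $\nu=o(m^{5/4})$, the test of HVK rejects $H_0$ with probability tending to one.*

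HVK's formula (3.15) gives $D(z)=O(\nu^{\eta-4/5})$. That bound rests on their condition (5.12), which asks that $F(z+y)$ be linear in $y$ up to $O(\|y\|_\infty^2)$, uniformly over $y$ with two bounded derivatives. Section 5.6 shows that this condition fails for every process satisfying A.3.

## 4. Assumptions for Section 3

### 4.1. Conditions for Theorem 1

Assumption A.1 is the following. Every subsample size is at least $\nu$. For each curve the times are either regularly spaced on $\mathcal I$, or drawn independently from a density bounded below by a fixed $c_0>0$. The errors have zero mean, and for each $k$ their $k$th absolute moments are uniformly bounded. Design and error distributions may vary from curve to curve.

### 4.2. Conditions for Theorem 2

Assumption A.2 is the following. Every subsample size is at most $\nu$. For each curve the times are either regularly spaced on $\mathcal I$, or drawn independently from a density bounded above by a fixed $C_0$. The errors are centred normal, with variances at least $\sigma_0^2>0$. The measure $\mu$ is fixed, and $\mu\{C^s(\mathcal I)\}>0$. Design and error distributions may be known.

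The condition on $\mu$ holds for the measure in HVK's simulations, and for a point mass at any smooth function.

### 4.3. Conditions for Theorem 4

Assumption A.3 is the following. Both $X$ and $Y$ are distributed as $\xi_0+R$, where $\xi_0$ is standard normal and independent of the continuous process $R$. If $Z\sim\mu$ is independent of $R$, then with positive probability $R$ and $Z$ are in $C^2$ and the maximum of $R-Z$ exceeds both its endpoint values. All curves are observed at $j/\nu$, $1\le j\le\nu$. The errors are centred normal, with standard deviations $\sigma_1<\sigma_2$ in the two samples. The kernel is a symmetric, Lipschitz, compactly supported density, and $h\asymp\nu^{-1/5}$.

## 5. Proofs

### 5.1. Two lemmas on contact functionals

Call $x\in\mathbb R^{\mathcal G}$ *generic* if none of its divided differences at $s+1$ distinct points of $\mathcal G$ vanishes. Generic vectors form a dense open set, and a line through one of them contains only finitely many that are not generic.

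**Lemma 1.** *Let $j<s$. Then $\Lambda_j(x,\varphi,H)$ is continuous in $x$. If $x$ is generic, $\Lambda_j(x+\sigma y,\varphi,H)$ is absolutely continuous in $\sigma$, with derivative almost everywhere equal to*
$$-\sum_{i<j}\Lambda_j\{x+\sigma y,\ \partial_i\varphi,\ Hc_i(y;\cdot)\}-\Lambda_{j+1}\{x+\sigma y,\ \varphi,\ Hy[t_1,\ldots,t_{j+1}]\}.$$

**Proof.** Fix $\mathbf t$ and consider $\Psi_{\mathbf t}(x+\sigma y,\varphi)$. With the free coordinates held fixed, $d\theta_i/d\sigma=-c_i(y;\mathbf t)$ for $i<j$. Differentiating $\varphi$ therefore gives the first sum.

Since $g=x+\sigma y+p_\theta$ vanishes at $\mathbf t$, at any other $u\in\mathcal G$ we have $g(u)=\pi(u)g[\mathbf t,u]$. Here $\pi(u)=\prod_a(u-t_a)$, and
$$g[\mathbf t,u]=x[\mathbf t,u]+\sigma y[\mathbf t,u]+\theta_j+(t_1+\cdots+t_j+u)\theta_{j+1}+\cdots.$$
The constraint $g(u)\le0$ is thus an upper bound on $\theta_j$ if $\pi(u)>0$, and a lower bound if $\pi(u)<0$. Either bound is affine in $\sigma$, with slope $-y[\mathbf t,u]$. The integral over $\theta_j$ is over an interval, and is continuous in $x$ and uniformly Lipschitz in $\sigma$.

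For almost all $(\sigma,\theta_{j+1},\ldots,\theta_{s-1})$, the bounds for different $u$ are distinct. If $j<s-1$, this is because their coefficients of $\theta_{j+1}$ differ. If $j=s-1$, it follows from genericity. The bound for $u$ is then an endpoint of a nonempty interval exactly when all constraints hold at that value of $\theta_j$. Differentiating the endpoints, and integrating over the remaining coordinates, gives
$$-\sum_u\operatorname{sgn}\{\pi(u)\}\,y[\mathbf t,u]\,\Psi_{(\mathbf t,u)}(x+\sigma y,\varphi).$$
The sign attached to $(\mathbf t,u)$ in $\Lambda_{j+1}$ is that of $\mathbf t$ times $\operatorname{sgn}\pi(u)$. Summing over $\mathbf t$ completes the proof. ∎

The next bound depends on neither $x$ nor the fineness of $\mathcal G$. Partition $\mathcal I$ into $M$ disjoint intervals of length $1/M$, and $\mathcal I^j$ into the corresponding boxes $Q$. Put
$$\|H\|_Q=\max_{|\alpha|\le j(j-1)/2}M^{-|\alpha|}\sup_Q|\partial^\alpha H|.$$

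**Lemma 2.** *Let $1\le j\le s$, let $H$ be smooth, and let $x$ be generic if $j=s$. With $C$ depending only on $s$,*
$$|\Lambda_j(x,\varphi,H)|\le C\|\varphi\|_\infty\sum_Q\|H\|_Q.$$
*When $j=1$, the sum may be replaced by $\|H\|_\infty$.*

**Proof.** Fix $\theta_j,\ldots,\theta_{s-1}\in[-1,1]$ and put $g(t)=x(t)+\sum_{i\ge j}\theta_it^i$. For almost all such values, or by genericity if $j=s$, no polynomial of degree less than $j$ agrees with $g$ at $j+1$ grid points.

Call $t_1<\cdots<t_j$ a *contact set* if the polynomial $q_{\mathbf t}$ of degree less than $j$ that interpolates $g$ there satisfies $q_{\mathbf t}\ge g$ on $\mathcal G$. The vector $\theta$ does not depend on the ordering of $\mathbf t$. It therefore suffices to bound $\sum|H^{\rm a}(\mathbf t)|$ over contact sets, where $H^{\rm a}(\mathbf t)=\sum_\pi\operatorname{sgn}(\pi)H(t_{\pi1},\ldots,t_{\pi j})$ is the antisymmetrisation of $H$. If $j=1$ there is only one contact set, which proves the last assertion.

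Fix a box $Q$ containing a contact set. Let $J$ be the set of $i$ for which its $i$th and $(i+1)$st sides coincide. We claim that
$$\sum_{\text{contact sets }\mathbf t\in Q}\ \prod_{i\in J}M(t_{i+1}-t_i)\le1.\tag{5.1}$$
Suppose the open boxes $\prod_{i\in J}(t_i,t_{i+1})$ and $\prod_{i\in J}(t'_i,t'_{i+1})$ of two contact sets in $Q$ meet, a condition that is vacuous if $J$ is empty. Then $\max(t_i,t_i')<\min(t_{i+1},t_{i+1}')$ for every $i<j$; for $i\notin J$ this is automatic. Now $q_{\mathbf t}-q_{\mathbf t'}$ is nonpositive at $t_i$ and nonnegative at $t'_i$. It has a zero in each of $j$ disjoint closed intervals, so it vanishes identically, and $\mathbf t=\mathbf t'$. The open boxes are therefore disjoint. They lie in a cube of side $1/M$, which proves (5.1).

Next, let $G$ be antisymmetric in $k$ arguments, and apply the divided difference at $u_1,\ldots,u_a$ in its $a$th argument, for each $a\le k$. Terms with a repeated argument vanish, so the result is $G(u_1,\ldots,u_k)/\prod_{a<a'}(u_{a'}-u_a)$. By the Hermite–Genocchi formula, this is bounded by the supremum of a derivative of $G$ of order $k(k-1)/2$.

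Apply this to $H^{\rm a}$, simultaneously in each group of coordinates that share a side of $Q$. Within a group all factors $M|t_{a'}-t_a|$ are at most one, so
$$|H^{\rm a}(\mathbf t)|\le C\prod_{i\in J}M(t_{i+1}-t_i)\sum_{Q'}\|H\|_{Q'},$$
where $Q'$ ranges over the coordinate permutations of $Q$. Now use (5.1) and sum over $Q$. ∎

The two lemmas, with continuity in $x$, give
$$|\psi(x+y)-\psi(x)|\le Cb^{-s}\|y\|_\infty.\tag{5.2}$$

### 5.2. Expansion of the smoothed indicator

In this subsection and the next, $u\lesssim u'$ means $u\le CK^{C_s\varepsilon}u'$. Here $C_s$ depends only on $s$, while $C$ may also depend on $\varepsilon$, $L$, $\chi$, $B$ and the constants in A.1. Powers of $\log K$ are absorbed. Put
$$|y|_l=\max_{r\le s^2}K_l^{-r}\|y^{(r)}\|_\infty.$$

**Lemma 3.** *(a) Let $1\le|w|\le A$, and let $H$ be formed like $H_w$ but with a smooth function $g_i$ in the $i$th factor. For every $x$, generic if $j_w=s$,*
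$$|\Lambda_{j_w}(x,\varphi_w,H)|\lesssim\omega_w\prod_iK_{l_i}^s|g_i|_{l_i}.$$

*(b) If the $y_l$ are smooth and $|y_l|_l\le\rho K_l^{-s}$ for all $l$, where $\rho\ge1$, then for every $x$,*
$$\Big|\psi\Big(x+\sum_ly_l\Big)-\sum_{w\text{ retained}}a_w\Lambda_{j_w}(x,\varphi_w,H_w)\Big|\lesssim\rho^AK^{-A}.$$

**Proof.** (a) The derivative $\partial^\alpha g[t_1,\ldots,t_j]$ is $\alpha!$ times a divided difference of order $j-1+|\alpha|$, with repeated nodes. Bound it directly, and also, if $j\ge2$, after one application of the recurrence for divided differences at $t_1$ and $t_j$. Together these give
$$|\partial^\alpha g[t_1,\ldots,t_j]|\le\frac{C|g|_lK_l^{j-1+|\alpha|}}{1+K|t_j-t_1|}.$$
Newton's interpolation formula gives $|\partial^\alpha c_i(g;\mathbf t)|\le C|g|_lK_l^{j-1+|\alpha|}$.

Use Lemma 2 with $M=K_{l_1}$, the largest of the $K_{l_i}$. For $Q=Q_1\times\cdots\times Q_{j_w}$, Leibniz's rule gives
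$$\|H\|_Q\le C\prod_i\big(|g_i|_{l_i}K_{l_i}^{j_i-1}\big)\prod_{a=2}^{j_w}\{1+K\operatorname{dist}(Q_a,Q_1)\}^{-1}.$$
The sum over $Q$ of the last product is at most $CM\{(M/K)\log K\}^{j_w-1}$, which is $\lesssim M_w$ if $j_w\ge2$. If $j_w=1$, use the last assertion of Lemma 2 instead. Finally, $\|\varphi_w\|_\infty\le Cb^{-s-A}\lesssim1$.

(b) Retained words have $j_w<s$, so the left side is continuous in $x$. We may therefore assume that $x_\sigma=x+\int_0^\sigma y_{\lfloor\tau\rfloor}\,d\tau$ is generic at each integer $\sigma\in[0,\ell+1]$, and hence at all but finitely many $\sigma$.

Put $G_w(\sigma)=\Lambda_{j_w}(x_\sigma,\varphi_w,H_w)$. If $w$ is retained, and is either empty or has last level $\lfloor\sigma\rfloor$, Lemma 1 gives
$$G_w(\sigma)=G_w(0)-\int_0^\sigma\sum_{w'}G_{w'}(\tau)\,d\tau,$$
where $w'$ ranges over the extensions of $w$ by one step of level $\lfloor\tau\rfloor$.

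Start with $G_\emptyset(\ell+1)=\psi(x+\sum_ly_l)$, and substitute this identity whenever a retained word appears. The coefficient of $G_w(0)$ is $(-1)^{|w|}$ times the volume of $\{\sigma_1>\cdots>\sigma_{|w|}:\lfloor\sigma_i\rfloor=l_i\}$, and this equals $a_w$.

The remaining terms are integrals, over sets of volume at most one, of $G_{w'}$ for words that are not retained but whose proper initial segments are. Each such word has $|w'|\le A$ and $\omega_{w'}\le K^{-A}$, and there are $O\{(\log K)^A\}$ of them. Apply (a). ∎

### 5.3. Proof of Theorem 1

We may take $\nu$ large. For a regular design no cell is empty. For a random design, some cell is empty with probability at most $2sAN\exp\{-c_0\nu/(2sAN)\}$, which is smaller than any power of $1/\nu$. Condition on a design with no empty cell; this does not change the law of $X$. We shall prove that
$$|E\check I(z)-F_X(z)|\lesssim K^{-A},\qquad E\{\check I(z)-I(X\le z)\}^2\le CK^{-\varepsilon}.\tag{5.3}$$
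The theorem follows for small $\varepsilon$, because the curves are independent and $K\asymp\nu^{(1-\varepsilon)/(2s+1)}$.

*Step 1: the smoothed indicator.* The quantity $\max(X-z)$ equals $\xi_0$ plus a function of $R$ and the other coordinates of $\xi$. Also $\sup_{\theta_0}f\le\int|\partial_0f|\,d\theta_0$ almost everywhere. Hence $P\{|\max(X-z)|\le u\}\le2B_1u$.

The maximum of $X-z_{\mathcal G}$ on $\mathcal G$ differs from $\max(X-z)$ by at most $\|X'\|_\infty K^{-A}$, and $P(\|X'\|_\infty>K^\varepsilon)\le CK^{-A}$. Thus $P(X\le z_{\mathcal G}\text{ on }\mathcal G)$ is within $CK^{\varepsilon-A}$ of $F_X(z)$.

The expectation $E\psi(X-z_{\mathcal G})$ is obtained from the former probability by replacing $f$ with $f*L_b$. Taylor's formula and (2.1) give $E\|f*L_b-f\|_1\le Cb^{A/\varepsilon}=CK^{-A}$. Moreover $\psi$ is bounded, and $\psi(X-z_{\mathcal G})=I(X\le z)$ unless $|\max(X-z)|\le sb+\|X'\|_\infty K^{-A}$. So (5.3) holds with $\psi(X-z_{\mathcal G})$ in place of $\check I(z)$.

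*Step 2: the increments.* The interpolation nodes in a block are at least $1/(2sAN)$ apart. Therefore $W^{(v)}=X+\beta^{(v)}+e^{(v)}$, where $\|\beta^{(v)}\|_\infty\le C\|X\|_{(s)}N^{-s}$. The term $e^{(v)}$ is a sum of errors, each multiplied by a bounded function supported on one block.

The operator $\mathcal S_l$ reproduces polynomials of degree less than $s$. Its kernel vanishes at distances greater than $2/K_l$ from the diagonal, and has $r$th derivative $O(K_l^{r+1})$ in $t$. Taylor's formula then gives
$$\|\mathcal S_lX-X\|_\infty\le C\|X\|_{(s)}K_l^{-s},\qquad |y_l|_l\le C\|X\|_{(s)}K_l^{-s}\quad(l\ge1),$$
the first of these also for $l=0$. Since $K_l\le K^s$,
$$|\mathcal S_l\beta^{(v)}|_l\le C\|X\|_{(s)}N^{-s}\le C\|X\|_{(s)}K_l^{-s}K^{-A}.\tag{5.4}$$

The variable $K_l^{-r}(\mathcal S_le^{(v)})^{(r)}(t)$ is a sum of $O(N/K_l)$ independent errors with weights $O(K_l/N)$. By the Marcinkiewicz–Zygmund inequality, each of its $L_k$ norms is $O\{(K_l/N)^{1/2}\}$. Apply the inequality $\|g\|_\infty^k\le C_kK_l\int(|g|^k+|g'/K_l|^k)$ with $k$ large. This shows that every fixed $L_k$ norm of $|\mathcal S_le^{(v)}|_l$ is at most $CK^\varepsilon(K_l/N)^{1/2}$.

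Now $(K_l/N)^{1/2}=K_l^{-s}2^{l(s+1/2)}$ and $y_0=-\mathcal S_0(\beta^{(0)}+e^{(0)})$. With $\rho=1+\|X\|_{(s)}+\max_lK_l^s|y_l|_l$, we obtain
$$E\rho^{2A}\lesssim1,\qquad\big\{E\big(K_l^s|\hat y_l^{(v)}|_l\big)^{2A}\big\}^{1/(2A)}\lesssim2^{l(s+1/2)}.\tag{5.5}$$

*Step 3: bias.* Given $X$ and $\tilde X$, the factors of $\hat H_w$ are independent. The conditional mean of $\hat H_w$ is therefore obtained by replacing each $\hat y_l^{(v)}$ by its conditional mean. By (5.4), the latter differs from $y_l$ by at most $C\rho K_l^{-s}K^{-A}$ in the norm $|\cdot|_l$.

Change the factors to those of $H_w$ one at a time, using Lemma 3(a) and $\omega_w\le1$. Then apply Lemma 3(b) with $x=\tilde X-z_{\mathcal G}$. This gives
$$|E\{\check I(z)\mid X,\tilde X\}-\psi(\mathcal S_\ell X-z_{\mathcal G})|\lesssim\rho^AK^{-A}.$$
By (5.2), and because $K_\ell^{-s}\le CK^{-s^2}\le CK^{-A}$, we may replace $\mathcal S_\ell X$ by $X$. Step 1 and (5.5) now give the first part of (5.3).

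*Step 4: variance.* The empty word contributes $\psi(\tilde X-z_{\mathcal G})$. By (5.2) and Step 2, its $L_2$ distance from $\psi(X-z_{\mathcal G})$ is $\lesssim K^{-s}$.

For a nonempty retained word, put $j=j_w$ and $r=2^{l_1+l_2+\cdots}$. By Lemma 3(a), (5.5) and Hölder's inequality, its term in (2.4) has $L_2$ norm $\lesssim\omega_wr^{s+1/2}$.

If $j=1$, then $K^{-A}<\omega_w\le K^{-s}r^{-s}$. Hence $r\le K^{(s-1)/2}$, and
$$\omega_wr^{s+1/2}\le K^{-s+(s-1)/4}\le K^{-3/4}.$$

If $2\le j<s$, put $e_j=j(2s-j+1)/2-1$, so that $A-e_j=(s-j)(s-j+1)/2$. From (2.3), $K^{-A}<\omega_w\le K^{-e_j}r^{-(s-j)}$. Hence $r\le K^{(s-j+1)/2}$, and
$$\omega_wr^{s+1/2}\le K^{-e_j}r^{j+1/2}\le K^{1-js/2+(s-j+1)/4}\le K^{-3/4}.$$

There are $O\{(\log K)^A\}$ retained words. With Step 1, this proves the second part of (5.3) for small $\varepsilon$. ∎

### 5.4. Proof of Theorem 2

*Step 1: a concave function with many flat points.* Let $q\ge3$ be an integer, and put $\zeta=1-\log(q-1)/\log q$. Let $\mathcal E$ be the Cantor set of numbers in $\mathcal I$ having a base-$q$ expansion without the digit 1. Put $v=0$ on $\mathcal E$, and on each gap $(\alpha,\beta)$ of $\mathcal E$ put
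$$v(t)=\{(t-\alpha)(\beta-t)/(\beta-\alpha)\}^{s-2}.$$
Define $x_0$ by $x_0''=-v$ and $x_0(0)=x_0'(0)=0$. The pieces of $v$, extended by zero, are supported on disjoint gaps and have $s-2$ uniformly bounded derivatives. So $\|x_0\|_{(s)}$ is bounded by a constant depending only on $s$.

Off $\mathcal E$, $v$ lies between $\{\operatorname{dist}(\cdot,\mathcal E)/2\}^{s-2}$ and $\operatorname{dist}(\cdot,\mathcal E)^{s-2}$. Every subinterval of $\mathcal I$ of length $u$ contains an open interval of length $u/(2q^2)$ that misses $\mathcal E$. For $\tau\in\mathcal E$ and $t\in\mathcal I$, apply this to the half of the interval between $\tau$ and $t$ that adjoins $\tau$. The integral form of the Taylor remainder then gives $c_1=c_1(q,s)\in(0,1)$ such that
$$-|t-\tau|^s\le x_0(t)-x_0(\tau)-x_0'(\tau)(t-\tau)\le-2c_1|t-\tau|^s.\tag{5.6}$$

*Step 2: the two laws.* Fix an integer $k>(d+4)/\zeta$. Let $h=q^{-J}$ be the largest such power not exceeding $\nu^{-(1+\zeta)/(2s+1)}$. There are $h^{\zeta-1}$ points $\tau=\sum_{i\le J}d_iq^{-i}$ with no digit equal to 1.

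Attach to each the window $[\tau,\tau+w]$, where $w=\kappa h$ and the constant $\kappa\in(0,1/2]$ satisfies $5\kappa^s\le2^{-s}c_1$. Divide each window into $k$ equal parts. Inside each part place a rescaled copy $g_{\tau i}$ of a fixed smooth nonnegative bump, of height $a=5\lambda w^s$. Choose $\lambda=\lambda(k,s)\in(0,1]$ so small that every sum of distinct bumps has $\|\cdot\|_{(s)}$ norm at most one.

Since $C^s$ is separable and $\mu(C^s)>0$, there is a $z_0\in C^s$ all of whose $C^s$ neighbourhoods have positive measure. Let $P_\nu^\pm$ be the law of
$$X=p_\xi+z_0+\lambda x_0+\sum_\tau\sum_{i=1}^k\iota_{\tau i}\,g_{\tau i}.$$
Here $\xi$ is standard normal in $\mathbb R^s$, and the vectors $\iota_\tau\in\{0,1\}^k$ are independent of each other and of $\xi$. They are uniform on the vectors with even sum under $P_\nu^+$, and on those with odd sum under $P_\nu^-$. Both laws belong to $\mathcal P(B^0)$, where $B^0$ depends only on $s$ and $z_0$.

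*Step 3: separation.* Fix $z$ and $\xi$, and put $f=p_\xi+z_0+\lambda x_0-z$. Suppose $f\le0$, and call a bump *forbidden* if adding it to $f$ produces a positive value.

If a window has $k'<k$ forbidden bumps, the chance that none of them is present is $2^{-k'}$ under both laws. If all $k$ are forbidden, the chance is $2^{1-k}$ under $P_\nu^+$ and zero under $P_\nu^-$. Therefore
$$P_\nu^+(X\le z\mid\xi)-P_\nu^-(X\le z\mid\xi)\ge0$$
for every $\xi$. The difference equals $2^{1-k}$ on the event $\Omega_\tau$ that $f\le0$ and the forbidden bumps are exactly those in window $\tau$. These events are disjoint.

Now let $\|z-z_0\|_{(s)}\le\lambda c_1$, and write $u=t-\tau$. By (5.6) and Taylor's formula for $z_0-z$,
$$-2\lambda|u|^s\le f(t)-\sum_{i<s}\beta_iu^i\le-\tfrac32\lambda c_1|u|^s.$$
Here $\beta$ is a bounded vector plus the image of $\xi$ under a unit triangular matrix with bounded entries. Its density on $[-2,2]^s$ is thus bounded below, uniformly in $\tau$ and $z$. So the event
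$$-2\lambda w^s\le\beta_0\le-\lambda w^s,\qquad|\beta_i|\le\frac{\lambda c_1}{2s}w^{s-i}\quad(1\le i<s)$$
has probability at least $ch^{A+1}$, with $c>0$ not depending on $\nu$.

On this event $|\sum_{1\le i<s}\beta_iu^i|\le\frac12\lambda c_1\max(w,|u|)^s$, and hence $f(t)\le-\lambda c_1|u|^s$ everywhere. On window $\tau$ we have $f\ge-\frac92\lambda w^s>-a$. On every other window $|u|\ge h/2$, so $f\le-a$ by the choice of $\kappa$. The event is therefore contained in $\Omega_\tau$.

Summing over $\tau$ gives $F^+(z)-F^-(z)\ge ch^{A+\zeta}$ on a fixed set of positive $\mu$ measure. Hence
$$\|F^+-F^-\|_\mu^2\ge c\,\nu^{-2(A+\zeta)(1+\zeta)/(2s+1)}.$$
If $q$ is chosen large enough, this exceeds $\nu^{-\gamma-\eta}$ for all large $\nu$.

*Step 4: indistinguishability.* Revealing $\xi$ can only increase the distance between the two data laws. Given $\xi$ and the design, the windows are independent, and data outside them have the same law in both cases.

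Consider one window. Let $p_{0i}$ and $p_{1i}$ be the densities of the $N_i$ observations in its $i$th part, without and with the bump. Put $\bar p_i=(p_{0i}+p_{1i})/2$ and $\Delta_i=(p_{0i}-p_{1i})/2$. The two densities for the window are $p^\pm=\prod_i\bar p_i\pm\prod_i\Delta_i$. For normal errors,
$$\int\Delta_i^2/\bar p_i\le\int\big(p_{0i}^{1/2}-p_{1i}^{1/2}\big)^2\le N_ia^2/(4\sigma_0^2).$$
The squared Hellinger distance for the window is therefore at most
$$\int\frac{(p^+-p^-)^2}{p^++p^-}=2\prod_i\int\frac{\Delta_i^2}{\bar p_i}\le Ch^{2sk}\prod_iN_i.$$

We have $E\prod_iN_i\le C(\nu h+1)^k$. This is immediate for a regular design, and follows from the multinomial moment formula for a random one. Also $(\nu h+1)h^{2s}\le2\nu^{-\zeta}$.

Squared Hellinger distance is subadditive over independent components. For large $\nu$ there are at most $\nu^{d+1}$ windows in the whole sample, so the total is $O(\nu^{d+1-\zeta k})=O(\nu^{-3})$. Total variation is at most the Hellinger distance, which completes the proof. ∎

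### 5.5. Proof of Theorem 3

(a) Integrate Theorem 1 against $\mu$, with its exponent $\eta$ taken sufficiently small, and use the triangle inequality. This handles the first term.

Given the complete curves and the data, the difference between the two bootstrap processes has mean zero. Its expected squared norm is at most $m^{-1}+n^{-1}$ times the pooled average of $\|\check I-I\|_\mu^2$, where $I$ is the true indicator for the curve concerned. That average has expectation $o(1)$, by Theorem 1 with $m=1$. This handles the second term.

The last assertion follows from Markov's inequality and
$$E\|\bar F_X-\bar F_Y-(F_X-F_Y)\|_\mu^2\le(m^{-1}+n^{-1})/4.\tag{5.7}$$

(b) Apply Theorem 2 with $d=(1/\gamma-\eta)^{-1}$, and with an exponent $\eta'$ such that $(1/\gamma-\eta)(\gamma+\eta')<1$. Let $Y$ have law $P_\nu^+$. Let $X$ have law $P_\nu^+$ under the null hypothesis and $P_\nu^-$ under the alternative. The separation, and the assertion about all tests, follow at once.

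The conditional mean of $\bar T^*$ is at most $(m^{-1}+n^{-1})/4$, so the ideal critical point is $O(m^{-1})$. By (5.7), the ideal test has power tending to one. ∎

### 5.6. Proof of Theorem 4

Let $\mathcal L$ be the local-linear smoother. Its weights reproduce linear functions, are $O\{(\nu h)^{-1}\}$, and vanish beyond distance $O(h)$. A smoothed curve has the form $\xi_0+\mathcal LR+\sigma e$, where $e$ is a centred Gaussian process. Standard properties of these weights give $\operatorname{var}e(t)\asymp(\nu h)^{-1}\asymp h^4$ and $E\|e\|_\infty^2=O(h^4\log\nu)$. For a large enough constant $C_1$, values of $e$ at distance $C_1h$ are independent.

Put $f=\mathcal LR-Z$ and $M(\sigma)=\max(f+\sigma e)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Integrating out $\xi_0$,
$$-\int D\,d\mu=E\big[\Phi\{-M(\sigma_1)\}-\Phi\{-M(\sigma_2)\}\big].$$
The function $M$ is convex, and $|M(\sigma)-M(0)|\le\sigma\|e\|_\infty$. Taylor expansion therefore gives
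$$-\int D\,d\mu\ge\Big(1-\frac{\sigma_1}{\sigma_2}\Big)E\big[\phi\{M(0)\}\{M(\sigma_2)-M(0)\}\big]-O(h^4\log\nu).\tag{5.8}$$

Let $\tau$ maximise $f$. Since $M(\sigma_2)-M(0)\ge\sigma_2e(\tau)$, the conditional mean of this difference given $(R,Z)$ is always nonnegative.

For some $C_2$, there is an event of positive probability on which $R$ and $Z$ have $C^2$ norms at most $C_2$, and the maximum of $R-Z$ exceeds its endpoint values by at least $1/C_2$. On that event $\|f-(R-Z)\|_\infty=O(h^2)$, $M(0)$ is bounded, and for small $h$ the point $\tau$ is bounded away from 0 and 1. With $u=C_1h$, it follows that $f(\tau+u)+f(\tau-u)-2f(\tau)\ge-C_3h^2$. As $f(\tau-u)\le f(\tau)$, we get $f(\tau+u)\ge f(\tau)-C_3h^2$. Thus
$$M(\sigma_2)-M(0)\ge\sigma_2e(\tau)+\big[\sigma_2\{e(\tau+u)-e(\tau)\}-C_3h^2\big]_+.$$
The increment of $e$ is normal with standard deviation of exact order $h^2$, so the right side has conditional mean at least $ch^2$. By (5.8), $\|D\|_\mu\ge c'h^2\asymp\nu^{-2/5}$.

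The bound (5.7), and the $O(m^{-1})$ bound on the critical point, apply equally to the smoothed curves. The test therefore rejects with probability tending to one when $m\nu^{-4/5}\to\infty$. ∎

It remains to verify that HVK's condition (5.12) fails under A.3. Fix $z\in C^2$ such that, with positive probability, $g=R-z$ is in $C^2$ and has an interior maximum. Let $y(t)$ be $a\cos(t/\sqrt a)$ or $a\sin(t/\sqrt a)$, where $a\to0$. Both choices have $\|y''\|_\infty\le1$. Their condition would make $F(z+y)+F(z-y)-2F(z)$ of order $a^2$. That quantity equals
$$-E\big[\phi(\max g)\{\max(g+y)+\max(g-y)-2\max g\}\big]+O(a^2).$$
The term in braces is nonnegative. At an interior maximum $\tau$ it is at least $\sup_t\{|y(t)-y(\tau)|-\|g''\|_\infty(t-\tau)^2\}$. One of the two choices has $|y'(\tau)|\ge(a/2)^{1/2}$. So, on an event of fixed positive probability, the two suprema sum to at least $ca$. This contradicts the condition.
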